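# The Exact Subcarrier Cost of Multiuser Detection in Pre-Equalized Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pre-equalized random access, every active user divides its code by a noisy estimate of its channel, and the base station must decide which codes were sent. The resulting mismatch noise has infinite variance. The existing guarantee, due to Hyder, treats this noise as Gaussian and admits only $O(\sqrt L)$ users on $L$ subcarriers when there are at least $2L$ codes. We work with the exact noise law. For $K$ binary codes and at most $M$ active users, we prove that the least number of subcarriers giving error probability $\varepsilon$ is
$$(1+o(1))\,bM\log M\left(\sqrt{\log(K/\varepsilon)}+\sqrt{\log(M/\varepsilon)}\right)^2$$
as $M\to\infty$, where $b$ is an explicit channel constant. The formula is uniform in $K\ge2M$ and in $\varepsilon$ bounded away from one. A clipped correlation detector attains it in $O(\log M)$ iterations, for almost every code matrix and every active set. The matching converse covers all constant-modulus code matrices and all detectors.

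## I. Introduction

A WiMAX subscriber requests bandwidth by sending one of $K$ codes over $L$ shared subcarriers. The base station (BS) observes a superposition of up to $M$ codes and has to identify them. These subcarriers carry no payload, so it is important to know how small $L$ can be.

Hyder [1] proposed that slowly moving subscribers pre-equalize their codes, and analyzed a correlation based multiuser detector (CMUD) by the coherence method, as in [2], [3]. The main guarantee [1, Lemma 1] assumes $\tau+M\beta_0<1/2$, where $\tau$ is a noise level and $\beta_0$ is the largest cross-correlation between a decoder sequence and another code. It bounds the error probability by $(\pi(1+\nu)\log K)^{-1/2}K^{-\nu}$, where $\nu>0$ is a parameter entering $\tau$. This result has two limitations. Its hypothesis forces $L\ge\min(K/2,2M^2)$. Its proof also truncates the infinite variance of the mismatch noise and then uses Gaussian tails.

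Much more is known for light-tailed noise. Scaling laws for support recovery appear in [4], and Ndaoud and Tsybakov [5] reach the sufficient conditions of exhaustive search, up to constants, in polynomial time. The cost of user identification in Gaussian noise at fixed power per user is found in [6]. For orthogonal codes, Butucea et al. [7] obtain the sharp amplitude threshold, of the form $\sqrt{2\log K}+\sqrt{2\log M}$. Ndaoud [8] obtains sharp guarantees for iterative hard thresholding with restricted isometries and sub-Gaussian noise. For heavy tails, robust versions of iterative hard thresholding are proposed in [9], and [5] gives a robust selector for random designs. The work in [10] bounds the estimation error of a Huber estimator, up to constants, without any moment assumption. However, none of these results gives the optimal $L$ in the model of [1], where the noise has infinite variance and its law depends on the number of users.

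In this work we find that optimum. The contributions are as follows.

1. We identify the exact noise law and show that CMUD has an error floor of order $\min(1,M/L)$. The detector must therefore be changed.
2. We prove a finite-length guarantee for a clipped version of CMUD, with no Gaussian approximation. It replaces $M\beta_0$ by an isometry constant and reduces the required $L$ from quadratic to nearly linear in $M$.
3. We prove a lower bound on the probability of wrong detection in Gaussian noise that holds for every matrix and every detector and is sharp in the amplitude. In comparison, the finite-length bound on this probability in [7, Thm. 2.6] concerns orthogonal codes and coordinatewise detectors, and the lower bounds of [5] concern Hamming risk with random matrices.
4. We determine the optimal $L$, including its constant, at every error level, and prove a strong converse. This is our main result, Theorem 4.

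**Notations:** Logarithms are natural. We write $[\cdot]_r$ for the real part, $\mathbf C_j$ for the $j$-th column of $\mathbf C$, and $\#\mathcal S$ for cardinality. The norm $\|\cdot\|$ is Euclidean, $Q$ is the standard Gaussian upper tail, and $H$ is entropy.

## II. Data Model and Problem Statement

### A. System Model and Pre-Equalization

We use the model of [1]. Let $\mathbf C\in\{-1,+1\}^{L\times K}$ be the code matrix, $\mathcal S$ the set of active codes, and $\mathbf x\in\{0,1\}^K$ its indicator vector. With zero-forcing pre-equalization, the BS receives
$$y_l=\sum_{k\in\mathcal S}\mathbf C_{l,k}\frac{\alpha h_{l,k}+\eta_{l,k}}{h_{l,k}+e_{l,k}}+\vartheta_l,\qquad l=1,\dots,L.\tag{1}$$
Here $h$ is the channel, $e$ its estimation error, $\eta$ its drift and $\vartheta$ the receiver noise. The complex constant $\alpha$ is nonzero.

**Assumption 1.** All $h_{l,k},e_{l,k},\eta_{l,k},\vartheta_l$ are independent, centered, circular complex Gaussian variables, with respective variances $\sigma_h^2,\sigma_e^2,\sigma_\eta^2,\sigma_\vartheta^2$. We have $\sigma_h^2>0$ and $\sigma_e^2+\sigma_\eta^2>0$. The BS knows these variances, $\alpha$, and an upper bound $M\le K$ on $\#\mathcal S$.

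Define
$$a=\frac{\alpha\sigma_h^2}{\sigma_h^2+\sigma_e^2},\qquad b=\frac{\sigma_e^2}{\sigma_h^2}+\frac{\sigma_\eta^2(\sigma_h^2+\sigma_e^2)}{|\alpha|^2\sigma_h^4},\qquad \sigma^2=\frac{\sigma_\vartheta^2}{|a|^2}.$$

### B. Formal Problem Statement

For a fixed matrix and a detector with output $\hat{\mathcal S}$, let
$$P_e=\max_{\#\mathcal S\le M}\Pr\{\hat{\mathcal S}\ne\mathcal S\}.$$
Let $\bar P_k$ be the error probability averaged over the sets of size $k$. We seek $L^*(K,M,\varepsilon)$, the least $L$ for which some code matrix and detector achieve $P_e\le\varepsilon$. The answer involves
$$v=\sigma^2+bM\log M,\qquad \Lambda(\varepsilon)=\left(\sqrt{\log(K/\varepsilon)}+\sqrt{\log(M/\varepsilon)}\right)^2.$$

## III. Clipped Correlation Based Code Detector

### A. Statistical Properties of the Noise

The ratios in (1) follow the complex Gaussian ratio distribution [11]. It is convenient to view them as Gaussian variables with random variance.

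**Lemma 1.** Let $\mathbf C$ be any complex matrix with entries of modulus one. Then $\mathbf y/a=\mathbf C\mathbf x+\mathbf w$, where
$$w_l=\sqrt{V_l}\,g_l,\qquad V_l=\sigma^2+b\sum_{k\in\mathcal S}\xi_{l,k}.\tag{2}$$
All $g_l$ and $\xi_{l,k}$ are independent, $g_l\sim\mathcal{CN}(0,1)$, and $1/\xi_{l,k}$ is exponential with mean one. For $\#\mathcal S\le M$ and $T>0$,
$$\mathsf E\min([w_l]_r^2,T^2)\le\frac{v_T}2,\qquad v_T=\sigma^2+bM\log\left(1+\frac{4T^2}b\right).\tag{3}$$

**Proof:** See Appendix A. ∎

CMUD uses a real decoder matrix $\mathbf D$ with $\mathbf D_j^\top\mathbf C_j=1$. Its first iteration accepts every $j$ with $|[\mathbf D_j^\top\mathbf y]_r|>\kappa$, where $\kappa<1$. An accepted index is never removed.

**Lemma 2.** For all such $\mathbf C,\mathbf D,\kappa$ and every set of size $M<K$, the error probability of CMUD is at least
$$0.3\left(1-\exp\left(-\frac{|a|^2bM}{2L}\right)\right).$$

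**Proof:** See Appendix A. ∎

Consequently, [1, Lemma 1] has to be read as a statement about a Gaussian approximation of (1). To see this, fix $M$, take $K=2L\to\infty$ and $\nu=2$, and let $\mathbf D=\mathbf C/L$ for a typical random $\mathbf C$. For any fixed value assigned to the mismatch variance, $\tau+M\beta_0\to0$. That lemma would then give an error probability below $K^{-2}$, whereas Lemma 2 gives a lower bound of order $1/K$.

### B. The Clipped CMUD Algorithm

Table I modifies CMUD in two main ways. The residual is clipped entrywise by $\psi(t)=\max(-T,\min(t,T))$, and every decision is taken afresh in each iteration. An iteration costs $O(LK)$ operations, as in CMUD. The algorithm is a binary form of robust iterative hard thresholding [8], [9], [12].

**Table I: Clipped CMUD**

> **Input:** $\mathbf y$, $\mathbf C$, a decoder $\mathbf D\in\mathbb R^{L\times K}$, a level $T$, a threshold $\kappa$ and an iteration count $n_{\rm it}$.
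>
> **Initialization:** $\hat{\mathbf x}=\mathbf 0$.
>
> **Repeat** $n_{\rm it}$ times:
> 1. Compute $\mathbf z=\hat{\mathbf x}+\mathbf D^\top\psi([\mathbf y/a]_r-\mathbf C\hat{\mathbf x})$.
> 2. For each $j$, set $\hat x_j=1$ if $z_j>\kappa$, and $\hat x_j=0$ otherwise.
>
> **Output:** $\hat{\mathcal S}=\{j:\hat x_j=1\}$.

### C. Performance Analysis

Fix $\rho\in(0,1)$. Let $\mathcal U$ be the set of nonzero vectors in $\{0,\pm1\}^K$ with at most $M$ nonzero entries. Call a diagonal $L\times L$ matrix $\boldsymbol\Theta$ *admissible* if its diagonal entries lie in $[0,1]$ and at most $\rho L$ of them differ from one. Define
$$\beta=\max_{\substack{\mathbf u,\mathbf u'\in\mathcal U\\ \boldsymbol\Theta\text{ admissible}}}\frac{|\mathbf u'^\top(\mathbf D^\top\boldsymbol\Theta\mathbf C-\mathbf I)\mathbf u|}{\|\mathbf u\|\,\|\mathbf u'\|},\qquad \omega=\max_{\mathbf u\in\mathcal U}\frac{\|\mathbf C\mathbf u\|^2}L,$$
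$$\gamma=\max_j\|\mathbf D_j\|,\qquad \gamma_\infty=\max_{l,j}|\mathbf D_{l,j}|.$$
Thus $\beta$ is an isometry constant that tolerates the loss of a few rows. Related conditions are used in robust regression [10], [13].

**Theorem 1.** Let $\varepsilon\in(0,1)$ and $\theta\in\{1,2\}$. Suppose that
$$\rho T^2\ge8\max(v_T,\omega),\qquad \rho L\ge12\log(3/\varepsilon).\tag{4}$$
Put $t_0=\log(3K/\varepsilon)$, $t_1=\log(3M/\varepsilon)$ and
$$\tau_i=\gamma\sqrt{v_Tt_i}+\gamma_\infty Tt_i/3,\qquad i=0,1.$$
If the threshold satisfies
$$\tau_0+\theta\beta\le\kappa\le1-\tau_1-\theta\beta,\tag{5}$$
then clipped CMUD has $P_e\le\varepsilon$. It suffices to take $n_{\rm it}=M$ when $\theta=1$, and $n_{\rm it}=\lfloor\log_4M\rfloor+1$ when $\theta=2$.

**Proof:** See Appendix B. ∎

Condition (5) has the form of the condition in [1], with $\beta$ in place of $M\beta_0$. Suppose that $\mathbf D_j^\top\mathbf C_j=1$, and recall that $\beta_0=\max_{j\ne k}|\mathbf D_j^\top\mathbf C_k|$. An entrywise estimate gives $\beta\le M(\beta_0+\rho L\gamma_\infty)$, but $\beta$ can be far smaller.

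The coherence itself cannot be very small. The matrix $\mathbf D^\top\mathbf C$ has trace $K$ and rank at most $L$, so
$$K^2\le L\|\mathbf D^\top\mathbf C\|_F^2\le LK(1+K\beta_0^2).$$
Hence $M\beta_0<1/2$ requires $L\ge\min(K/2,2M^2)$, however the decoder is designed.

### D. Code and Decoder Design

For clipped CMUD, a random code matrix and the matched filter are enough.

**Theorem 2.** For every $\delta>0$ there is a constant $c$, depending only on $\delta$, with the following property. Let the channel parameters, $1\le M\le K$ and $\varepsilon\in(0,1)$ be arbitrary, and suppose that
$$L\ge(1+\delta)\big(v+c(1+b)M\big)\Lambda(\varepsilon/3).\tag{6}$$
Then, for all but a fraction $2(3K)^{-M}$ of the matrices $\mathbf C\in\{\pm1\}^{L\times K}$, clipped CMUD achieves $P_e\le\varepsilon$. It uses $\mathbf D=\mathbf C/L$, $n_{\rm it}=\lfloor\log_4M\rfloor+1$, and values of $T$ and $\kappa$ that do not depend on $\mathbf C$.

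**Proof:** See Appendix B. ∎

For a fixed channel, (6) is of order $M\log(2M)\log(3K/\varepsilon)$. By Lemma 2, CMUD needs $L$ of order at least $M/\varepsilon$ for small $\varepsilon$.

## IV. Limits of Any Code Detector

### A. Arbitrary Codes in Gaussian Noise

Given the variances $V_l$, the noise in (2) is Gaussian, so we treat that case first. Define
$$\Psi(d)=\inf_{t\in\mathbb R}\big\{(K-M+1)Q(t)+MQ(d-t)\big\}.$$
This is the union bound for thresholding with orthogonal codes of norm $d$, and is essentially the Hamming risk computed in [7]. With correlated codes, the individual errors might tend to occur together, and the error probability could then be much smaller than their expected number. The next theorem shows that any such gain is offset by a small change of amplitude.

**Theorem 3.** Let $\mathbf c_1,\dots,\mathbf c_K\in\mathbb R^n$ have norms at most $d$. Suppose that a detector observes $\sum_{j\in\mathcal S}\mathbf c_j+\mathbf g$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$. Then, for $0<\delta\le1$ and $t\ge0$,
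$$\bar P_M+\bar P_{M-1}\ge\min\left\{\frac18,\ \frac\delta4\Psi((1+\delta)d)\right\},\tag{7}$$
$$(1-\bar P_M)^4\le\frac{3\big(\log(K+1)+1/\delta\big)}{\Psi((1+\delta)d)},\tag{8}$$
$$1-\bar P_M\le Q(t)+\frac{\exp(d^2/2+dt)}{K-M+1}.\tag{9}$$

**Proof:** See Appendix C. ∎

Inequality (9) is the classical single-user bound, included for later use. The proofs of (7) and (8) rest on a Fano-type inequality in which neither the dimension nor the number of hypotheses appears. We derive it from Talagrand's transportation inequality [14], through the duality used by Bobkov and Götze [15]. Marton [16] introduced transportation arguments in connection with converse proofs, and a different strengthening of Fano's inequality for Gaussian channels is given in [17].

### B. The Minimum Number of Subcarriers

**Theorem 4.** Fix $\varepsilon_0<1$. Let $M\to\infty$, while $K\ge2M$ and $\varepsilon\in(0,\varepsilon_0]$ vary arbitrarily. Let the channel parameters be fixed or, more generally, vary so that $v/M\to\infty$ and $v/M^{7/6}\to0$. Then
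$$L^*(K,M,\varepsilon)=(1+o(1))\,v\,\Lambda(\varepsilon),\tag{10}$$
and clipped CMUD attains this value. If $\limsup L/(v\Lambda(1))<1$, then $\bar P_M\to1$ for every sequence of code matrices and detectors. Both converse statements remain true for complex code matrices with entries of modulus one.

**Proof:** See Appendix D. ∎

For example, fix the channel, let $\log M/\log K\to\lambda$, and take the error level $\varepsilon=K^{-\nu}$ considered in [1]. Then
$$L^*\sim b\left(\sqrt{1+\nu}+\sqrt{\lambda+\nu}\right)^2M\log M\log K.$$
The factor $\log M$ is caused by subcarriers on which a channel estimate is close to zero. A Gaussian approximation with a fixed variance per user misses this factor, and no receiver can remove it.

## V. Conclusion

We have found the number of subcarriers needed for pre-equalized random access, to first order and at every error level. Clipping and revisable decisions make a correlation detector asymptotically optimal, so neither decoder optimization nor exhaustive search can improve the leading term.

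Theorems 1–3 hold at every length. Formula (10) is asymptotic, and we do not claim that it is accurate at the short code lengths of WiMAX. As in [1], the mismatch is independent across subcarriers. The converse does not cover on-off codes or other pre-equalizers.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Drop the indices and put $\hat h=h+e$ and $\zeta=\alpha h+\eta-a\hat h$. These variables are jointly circular Gaussian and uncorrelated, hence independent. Moreover,
$$\mathsf E|\zeta|^2=\frac{|\alpha|^2\sigma_h^2\sigma_e^2}{\sigma_h^2+\sigma_e^2}+\sigma_\eta^2=b|a|^2(\sigma_h^2+\sigma_e^2).$$
The ratio in (1), divided by $a$, equals $1+\zeta/(a\hat h)$. Given $\hat h$, the second term is $\mathcal{CN}(0,b\xi)$, where $1/\xi=|\hat h|^2/(\sigma_h^2+\sigma_e^2)$ is standard exponential. Multiplication by $\mathbf C_{l,k}$ preserves this conditional law. Adding the independent terms gives (2).

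For $t>0$,
$$\frac1{1+t}\le\Pr\{\xi>t\}=1-\mathrm e^{-1/t}\le\frac2{1+2t}.$$
Integration gives, for $R>0$,
$$\log(1+R)\le\mathsf E\min(\xi,R)\le\log(1+2R),\qquad \mathsf E[\min(\xi,R)^2]\le2R.\tag{11}$$
By Jensen's inequality conditionally on $V_l$,
$$\mathsf E\min([w_l]_r^2,T^2)\le\mathsf E\min(V_l/2,T^2)\le\tfrac12\big(\sigma^2+bM\,\mathsf E\min(\xi,2T^2/b)\big).$$
Now (11) gives (3). ∎

**Proof of Lemma 2.** Fix $j\notin\mathcal S$ and put $u_l=|a|^2b\mathbf D_{l,j}^2/2$. Since $\mathbf D_j^\top\mathbf C_j=1$, we have $\|\mathbf D_j\|^2\ge1/L$, so $\sum_lu_l\ge|a|^2b/(2L)$.

Given all $\xi_{l,k}$, the statistic $[\mathbf D_j^\top\mathbf y]_r$ is Gaussian with variance at least $\max_{l,k}u_l\xi_{l,k}$. As $\Pr\{u_l\xi_{l,k}<1\}=\mathrm e^{-u_l}$, this maximum is at least one with probability $1-\exp(-M\sum_lu_l)$. A Gaussian variable with variance at least one and any mean exceeds one in modulus with probability at least $2Q(1)>0.3$. When this happens, CMUD accepts $j$. ∎

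## Appendix B: Proofs of Theorems 1 and 2

We use Bernstein's inequality in the following form [18, Thm. 2.10]. Let $X_l$ be independent, with $\sum_l\mathsf E|X_l|^q\le\frac{q!}2WB^{q-2}$ for all integers $q\ge2$. Then, for $t>0$,
$$\Pr\Big\{\sum_l(X_l-\mathsf EX_l)\ge\sqrt{2Wt}+Bt\Big\}\le\mathrm e^{-t}.\tag{12}$$
The hypothesis holds in particular if $|X_l|\le3B$ and $\sum_l\mathsf EX_l^2\le W$.

**Proof of Theorem 1.** As in the analysis of hard thresholding in [8], we separate a fixed noise term from an interference term that contracts. Fix $\mathcal S$ with $\#\mathcal S\le M$, and put $\mathbf n=\mathbf D^\top\psi([\mathbf w]_r)$. Let $\Sigma$ be the event that

- $n_j<\tau_0$ for all $j\notin\mathcal S$;
- $n_j>-\tau_1$ for all $j\in\mathcal S$;
- at most $\rho L/2$ rows satisfy $|[w_l]_r|>T/2$.

Each $n_j$ is a sum of independent symmetric terms bounded by $\gamma_\infty T$. By (3), their total variance is at most $\gamma^2v_T/2$. By (12) and a union bound, each of the first two conditions fails with probability at most $\varepsilon/3$.

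By (3) and (4), $\Pr\{|[w_l]_r|>T/2\}\le2v_T/T^2\le\rho/4$. The Chernoff bound shows that the third condition fails with probability at most $\mathrm e^{-\rho L/12}\le\varepsilon/3$. Hence $\Pr(\Sigma)\ge1-\varepsilon$. Assume from now on that $\Sigma$ occurs.

Let $\mathbf u=\mathbf x-\hat{\mathbf x}$ at the start of an iteration. Suppose that $\mathbf u\in\mathcal U\cup\{\mathbf 0\}$, as is true initially. At most $4\omega L/T^2\le\rho L/2$ rows satisfy $|(\mathbf C\mathbf u)_l|>T/2$. The function $\psi$ is nondecreasing, is 1-Lipschitz, and is the identity on $[-T,T]$. Therefore
$$\psi([\mathbf w]_r+\mathbf C\mathbf u)=\psi([\mathbf w]_r)+\boldsymbol\Theta\mathbf C\mathbf u$$
for some admissible $\boldsymbol\Theta$. It follows that
$$\mathbf z=\mathbf x+\mathbf n+\mathbf r,\qquad \mathbf r=(\mathbf D^\top\boldsymbol\Theta\mathbf C-\mathbf I)\mathbf u.$$
By (5), the new decision on $j$ can be wrong only if $|r_j|>\theta\beta$. In particular, if $\mathbf u=\mathbf 0$, all decisions stay correct.

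Now let $\mathbf u\ne\mathbf 0$ and $k=\lceil\|\mathbf u\|^2/\theta^2\rceil$, so that $1\le k\le M$. Suppose that at least $k$ new decisions are wrong. Let $\mathbf u'$ equal the sign of $\mathbf r$ on $k$ of these indices and zero elsewhere. Then $\mathbf u'\in\mathcal U$ and
$$\theta\beta k<\mathbf u'^\top\mathbf r\le\beta\sqrt k\,\|\mathbf u\|\le\theta\beta k,$$
a contradiction. The number of wrong decisions thus falls from $\|\mathbf u\|^2$ to strictly less than $\|\mathbf u\|^2/\theta^2$. By induction, it is zero after the stated number of iterations. ∎

Theorem 2 needs one more lemma.

**Lemma 3.** Let $\mathbf C$ have independent uniform signs and let $\mathbf D=\mathbf C/L$. Suppose that
$$\Delta=\frac{3M\log(3K)}L+\rho\log\frac{\mathrm e}\rho\le1.$$
Then $\beta\le6\sqrt\Delta$ with probability at least $1-2(3K)^{-M}$.

**Proof:** Once the exceptional rows are fixed, the expression defining $\beta$ is convex in $\boldsymbol\Theta$. It therefore suffices to consider diagonal entries in $\{0,1\}$. There are at most $(\mathrm e/\rho)^{\rho L}$ such admissible matrices, and $\#\mathcal U\le(3K)^M$.

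Fix $\mathbf u,\mathbf u'$ and $\boldsymbol\Theta$, and rescale both vectors to unit norm. The variables $X_l=(\mathbf C\mathbf u)_l(\mathbf C\mathbf u')_l$ are independent with mean $\mathbf u'^\top\mathbf u$. The even moments of a normalized sum of random signs are at most the Gaussian ones. By the Cauchy–Schwarz inequality,
$$\mathsf E|X_l|^q\le(2q-1)!!\le\tfrac{q!}2\cdot3\cdot2^{q-2},\qquad q\ge2.$$
Apply (12) to $\pm\Theta_{l,l}X_l$ with $W=3L$, $B=2$ and $t=L\Delta$. Except with probability $2\mathrm e^{-L\Delta}$,
$$\Big|\frac1L\sum_l\Theta_{l,l}X_l-\mathbf u'^\top\mathbf u\Big|\le\rho+\sqrt{6\Delta}+2\Delta\le6\sqrt\Delta.$$
A union bound completes the proof. ∎

**Proof of Theorem 2.** Write $\bar\beta=6\sqrt{3/c+\rho\log(\mathrm e/\rho)}$. Choose first $\rho$ small and then $c\ge64/\rho$ large, both depending only on $\delta$, so that
$$\sqrt{\frac{1+8/\sqrt{c\rho}}{1+\delta}}+\frac4{3\sqrt{c\rho}}+4\bar\beta\le1.\tag{13}$$
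Set $N=v+c(1+b)M$ and $T=4\sqrt{N/\rho}$.

By (6), $L\ge cM\log(3K/\varepsilon)$. This gives the second condition in (4). By Lemma 3, it also gives $\beta\le\bar\beta$ outside the stated fraction of matrices. For the remaining matrices, $\omega\le(1+\beta)M\le2N$. Using $\log(1+t)\le\sqrt t$, we get
$$v_T\le v+bM\log\left(1+\frac{4T^2}{bM}\right)\le v+2T\sqrt{bM}\le N\left(1+\frac8{\sqrt{c\rho}}\right)\le2N.$$
Since $\rho T^2=16N$, the first condition in (4) holds too.

Finally, $\gamma=L^{-1/2}$, $\gamma_\infty=1/L$ and $t_0+t_1\le\Lambda(\varepsilon/3)\le L/N$. Hence
$$\tau_0+\tau_1\le\sqrt{\frac{v_T\Lambda(\varepsilon/3)}L}+\frac T{3N}\le1-4\bar\beta,$$
by (6), (13) and $N\ge c$. Theorem 1 applies with $\theta=2$ and $\kappa=\tau_0+2\bar\beta$. ∎

## Appendix C: Proof of Theorem 3

Put $s=1+\delta$. We bound a conditional entropy at amplitude $s$ from above and from below.

For the upper bound, let $p$ be a positive probability mass function on a finite set $\mathcal X$, and let $\mathbf m_x\in\mathbb R^n$ for $x\in\mathcal X$. Define a conditional distribution on $\mathcal X$ by
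$$q_s(x\mid\mathbf y)\propto p(x)\exp\left(-\frac{\|\mathbf y-s\mathbf m_x\|^2}{2s}\right).$$
The same formula with $s=1$ defines $q_1$, the posterior for the prior $p$. Put $\Pi(x)=\mathsf E\,q_1(x\mid\mathbf m_x+\mathbf g)$.

**Lemma 4.**

(i) If a detector recovers $X\sim p$ from $\mathbf m_X+\mathbf g$ with probability $P_c$, then $\sum_xp(x)\Pi(x)\ge P_c^2$.

(ii) For a random element $X$ of $\mathcal X$ with any distribution, independent of $\mathbf g$,
$$H(X\mid s\mathbf m_X+\mathbf g)\le\frac1\delta\,\mathsf E\log\frac1{\Pi(X)}.$$

**Proof:** (i) With $\mathbf Y=\mathbf m_X+\mathbf g$,
$$\sum_xp(x)\Pi(x)=\mathsf E\sum_xq_1(x\mid\mathbf Y)^2\ge\Big(\mathsf E\max_xq_1(x\mid\mathbf Y)\Big)^2\ge P_c^2.$$

(ii) Fix $x$, write $\mathbf u_{x'}=\mathbf m_{x'}-\mathbf m_x$, and let
$$F_s(\mathbf g)=-\log q_s(x\mid s\mathbf m_x+\mathbf g)=\log\sum_{x'}\frac{p(x')}{p(x)}\exp\left(\mathbf g^\top\mathbf u_{x'}-\frac s2\|\mathbf u_{x'}\|^2\right).$$
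Define $F_1$ likewise. Both functions are nonnegative and Lipschitz. Since $(\mathbf g-\mathbf g')^\top\mathbf u-\delta\|\mathbf u\|^2/2\le\|\mathbf g-\mathbf g'\|^2/(2\delta)$ for every $\mathbf u$,
$$F_s(\mathbf g)\le F_1(\mathbf g')+\frac{\|\mathbf g-\mathbf g'\|^2}{2\delta}\qquad\text{for all }\mathbf g,\mathbf g'.\tag{14}$$

Talagrand's inequality [14] states that a vector $\mathbf g'$ whose law has relative entropy $D$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$ can be coupled with $\mathbf g$ so that $\mathsf E\|\mathbf g-\mathbf g'\|^2\le2D$. Let $\mathbf g'$ have density $\mathrm e^{-\delta F_1}/Z$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$. Then $D=-\delta\,\mathsf EF_1(\mathbf g')-\log Z$, and (14) yields
$$\mathsf EF_s(\mathbf g)\le-\frac{\log Z}\delta.$$
As $\delta\le1$ and $F_1\ge0$, we have $Z\ge\mathsf E\,\mathrm e^{-F_1(\mathbf g)}=\Pi(x)$. Now average over $X$ and use $H(X\mid\mathbf Y)\le\mathsf E[-\log q(X\mid\mathbf Y)]$, which holds for every conditional distribution $q$. ∎

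For the lower bound, put $\mathbf m_{\mathcal S}=\sum_{j\in\mathcal S}\mathbf c_j$. On the sets of size $M-1$ or $M$, define the prior $p_0(\mathcal S)=\frac12\binom K{\#\mathcal S}^{-1}$. An *edge* is a pair $\mathcal R\subset\mathcal S$ with $\#\mathcal R=M-1$ and $\#\mathcal S=M$. The next lemma adapts the entropy proof of edge isoperimetry on the hypercube [18, Ch. 4].

**Lemma 5.** Let $\mathcal A$ be a nonempty family of such sets that contains both ends of a fraction $f$ of the edges. If $X\sim p_0(\cdot\mid\mathcal A)$ and $\mathbf Y=s\mathbf m_X+\mathbf g$, then
$$p_0(\mathcal A)\,H(X\mid\mathbf Y)\ge f\,\Psi(sd)\log2.$$

**Proof:** Identify $X$ with its indicator vector, and let $X_{-j}$ denote all coordinates except the $j$-th. The chain rule gives $H(X\mid\mathbf Y)\ge\sum_jH(X_j\mid X_{-j},\mathbf Y)$. The binary entropy of $t$ is at least $(2\log2)\min(t,1-t)$. Writing $\phi_{\mathcal S}$ for the density of $s\mathbf m_{\mathcal S}+\mathbf g$, we obtain
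$$p_0(\mathcal A)H(X\mid\mathbf Y)\ge2\log2\sum_{\text{edges in }\mathcal A}\int\min\big(p_0(\mathcal R)\phi_{\mathcal R},\,p_0(\mathcal S)\phi_{\mathcal S}\big).$$
There are $N_e=M\binom KM$ edges in all, and
$$p_0(\mathcal R)=\frac{K-M+1}{2N_e},\qquad p_0(\mathcal S)=\frac M{2N_e}.$$
If $\mathcal S=\mathcal R\cup\{j\}$, the Neyman–Pearson lemma shows that the integral equals $\Psi(s\|\mathbf c_j\|)/(2N_e)$. The claim follows because $\Psi$ is nonincreasing. ∎

**Proof of (7).** Put $P=\bar P_M+\bar P_{M-1}$ and assume $P\le1/8$. Apply Lemma 4 with $p=p_0$. Part (i) gives
$$\sum_xp_0(x)(1-\Pi(x))\le1-(1-P/2)^2\le P.$$
Hence the family $\mathcal A=\{x:\Pi(x)\ge1/2\}$ satisfies $p_0(\mathcal A^c)\le2P$. Each end of a uniformly random edge is uniform among the sets of its size. Therefore $1-f\le2p_0(\mathcal A^c)\le1/2$.

On $\mathcal A$, convexity gives $\log(1/\Pi)\le(2\log2)(1-\Pi)$. Lemmas 5 and 4(ii) now yield
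$$\tfrac12\Psi(sd)\log2\le p_0(\mathcal A)H(X\mid\mathbf Y)\le\frac{2P\log2}\delta,$$
which proves (7).

**Proof of (8).** Put $\lambda=(1-\bar P_M)^2/2$ and assume $\lambda>0$. Apply Lemma 4 with $p$ uniform on the sets of size $M$. By part (i), the family $\mathcal B=\{x:\Pi(x)\ge\lambda\}$ contains at least a fraction $\lambda$ of these sets. Let $\mathcal A$ consist of the members of $\mathcal B$ and all their subsets of size $M-1$. Then $f\ge\lambda$.

Take $X$ and $\mathbf Y$ as in Lemma 5. If $X\in\mathcal B$, put $J=0$ and $X^+=X$. Otherwise let $J$ be the least index for which $X^+=X\cup\{J\}$ belongs to $\mathcal B$. With $\mathbf c_0=\mathbf 0$, we have $\mathbf Y+s\mathbf c_J=s\mathbf m_{X^+}+\mathbf g$. The pair $(J,X^+)$ determines $X$. Hence
$$\begin{aligned}\lambda\Psi(sd)\log2\le H(X\mid\mathbf Y)&\le H(J)+H(X^+\mid s\mathbf m_{X^+}+\mathbf g)\\&\le\log(K+1)+\delta^{-1}\log(1/\lambda),\end{aligned}$$
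where the last step is Lemma 4(ii). Multiply by $4\lambda$ and use $4\lambda\le2$, $4\lambda\log(1/\lambda)\le2$ and $2/\log2<3$. This proves (8).

**Proof of (9).** Reveal $M-1$ uniformly chosen active indices and subtract their codes. The last index $j$ is uniform among $K-M+1$ candidates. Except with probability $Q(t)$, we have $\mathbf g^\top\mathbf c_j\le dt$. In that case the likelihood ratio of hypothesis $j$ against pure noise is at most $\exp(d^2/2+dt)$. Under pure noise, the probabilities of the decisions sum to at most one. Averaging over $j$ gives (9). ∎

## Appendix D: Proof of Theorem 4

We first prove two facts about the variances in (2). The first limits the signal energy after whitening. The second shows that the variances reveal little about the number of users.

**Lemma 6.** Let $0<\delta\le1$ and $\#\mathcal S=M$. If $M$ is large enough in terms of $\delta$, then for every $L$,
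$$\Pr\Big\{\sum_{l=1}^Lv/V_l>(1+\delta)L\Big\}\le\mathrm e^{-\delta L/2}.$$

**Proof:** Fix $l$ and put $U=M\log M/\sum_k\xi_{l,k}$. Then $v/V_l\le\max(1,U)$. Truncate each $\xi_{l,k}$ at $M$, and use (11) together with $\mathrm e^{-t}\le1-t+t^2/2$ for $t\ge0$. For $\lambda>0$ this gives
$$\mathsf E\exp\Big(-\lambda\sum_k\xi_{l,k}\Big)\le\exp(-\lambda M\log M+\lambda^2M^2).$$
If $U>1+\delta/3$, then $\sum_k\xi_{l,k}\le(1-\delta/4)M\log M$. Taking $\lambda=\delta\log M/(8M)$, we get
$$\Pr\{U>1+\delta/3\}\le\exp(-\delta^2\log^2M/64).$$

The inequality between harmonic and arithmetic means gives $U\le\frac{\log M}M\sum_k1/\xi_{l,k}$. Hence, for large $M$,
$$\mathsf E\,\mathrm e^{2U}\le\left(1-\frac{2\log M}M\right)^{-M}\le M^4.$$
By the Cauchy–Schwarz inequality, again for large $M$,
$$\mathsf E\,\mathrm e^{v/V_l}\le\mathrm e^{1+\delta/3}+M^2\exp(-\delta^2\log^2M/128)\le\mathrm e^{1+\delta/2}.$$
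Independence over $l$ and Markov's inequality finish the proof. ∎

Let $\mu_k$ be the law of a sum of $k$ independent copies of $\xi$. Let $d_H^2(\mu,\mu')=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2$ be the squared Hellinger distance. It is jointly convex, does not increase under Markov kernels, and is bounded both by $2$ and by the $\chi^2$ divergence.

**Lemma 7.** $d_H^2(\mu_{M-1},\mu_M)=O(M^{-7/6})$, with an absolute constant.

**Proof:** Put $A=M^{1/6}$ and $r=\Pr\{\xi>A\}\le1/A$. Let $\mu^+$ and $\mu^-$ be the laws of $\xi$ given $\xi>A$ and given $\xi\le A$.

Both $\mu_M$ and $\mu_{M-1}*\mu^-$ are mixtures of the laws $(\mu^+)^{*k}*(\mu^-)^{*(M-k)}$. Their mixing distributions are $\mathrm{Bin}(M,r)$ and $\mathrm{Bin}(M-1,r)$. The likelihood ratio of the second to the first is $(M-k)/(M(1-r))$. Its variance under the first gives
$$d_H^2(\mu_M,\mu_{M-1}*\mu^-)\le\frac r{M(1-r)}=O(M^{-7/6}).\tag{15}$$

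Next put $R=M^{3/4}$, and let $\varphi$ be the probability density equal to $(2/R)\sin^2(\pi t/R)$ on $[R,2R]$ and zero elsewhere. The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/R$. A translation by $x$ therefore moves $\varphi$ by at most $\pi|x|/R$ in the distance $d_H$.

The density $t^{-2}\mathrm e^{-1/t}$ of $\xi$ is at least $\varphi(t)/(22R)$. We may thus regard each summand as drawn from $\varphi$ with probability $1/(22R)$. Separating the event that none is drawn in this way, we can write
$$\mu_{M-1}=(1-r')\,\varphi*\mu'+r'\mu'',\qquad r'\le\exp\left(-\frac{M-1}{22R}\right),$$
for some probability laws $\mu'$ and $\mu''$. Since $\mu^-$ is supported on $[0,A]$, convexity gives
$$d_H^2(\mu_{M-1},\mu_{M-1}*\mu^-)\le\frac{\pi^2A^2}{R^2}+2r'=O(M^{-7/6}).$$
Combine this with (15) by the triangle inequality for $d_H$. ∎

We can now prove the theorem.

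*Achievability.* We have $M=o(v)$ by hypothesis, and $bM\le v/\log M$. Also $\Lambda(\varepsilon/3)\le(1+\log3/\log M)\Lambda(\varepsilon)$. Theorem 2, with $\delta$ arbitrarily small, gives the upper bound in (10).

*Reduction to Gaussian noise.* Fix $\delta\in(0,1)$ and put $s=1+\delta$. For $\varepsilon\in(0,1]$, write $\ell_0=\log(K/\varepsilon)$ and $\ell_1=\log(M/\varepsilon)$. Consider any detector and any matrix with entries of modulus one and
$$L=\lfloor s^{-5}v\Lambda(\varepsilon)\rfloor$$
rows. This covers shorter codes as well, since they can be padded with rows that the detector ignores.

Let $\mathbb P_k$ be the law of $\mathbf V=(V_1,\dots,V_L)$ when $\#\mathcal S=k$. It does not otherwise depend on $\mathcal S$. Given $\mathbf V$, multiply $y_l/a$ by $\sqrt{2/V_l}$ and identify $\mathbb C^L$ with $\mathbb R^{2L}$. By Lemma 1, this produces the model of Theorem 3 with $\|\mathbf c_j\|^2=\sum_l2/V_l$. On the set
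$$\mathcal G=\Big\{\mathbf V:\sum_lv/V_l\le sL\Big\},$$
we may take $d=s^{-2}(\sqrt{2\ell_0}+\sqrt{2\ell_1})$. Lemma 6 gives $\mathbb P_M(\mathcal G^c)\le\mathrm e^{-\delta L/2}$, and $L\to\infty$.

For every $t$, either $t\le\sqrt{2\ell_0}/s$ or $sd-t\le\sqrt{2\ell_1}/s$. Moreover, $Q(\sqrt{2\ell}/s)\ge\mathrm e^{-\ell/s}$ for large $\ell$, and $\ell_0\ge\ell_1\ge\log M$. Thus, for large $M$,
$$\Psi(sd)\ge\min\left\{\frac K2\mathrm e^{-\ell_0/s},\,M\mathrm e^{-\ell_1/s}\right\}\ge\frac\varepsilon2\,\mathrm e^{\delta\ell_1/2}.\tag{16}$$

*Strong converse.* Take $\varepsilon=1$ in the reduction. There are two cases.

- If $\log M\ge\delta^2\log K$, then (16) gives $\Psi(sd)\ge\frac12K^{\delta^3/2}$. The right side of (8) tends to zero.
- Otherwise $d\le\sqrt{2\log K}/s$. The right side of (9), with $t=(\log K)^{1/4}$, tends to zero.

Both bounds are uniform over $\mathbf V\in\mathcal G$. Therefore
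$$L\le s^{-5}v\Lambda(1)\quad\Longrightarrow\quad\bar P_M\to1,\tag{17}$$
uniformly over matrices and detectors. Since $\delta$ is arbitrary, the strong converse follows.

*The case $K^{-\delta^2}<\varepsilon\le\varepsilon_0$.* Here
$$\sqrt{\Lambda(\varepsilon)}\le\sqrt{\Lambda(1)}+2\delta\sqrt{\log K}\le s^2\sqrt{\Lambda(1)}.$$
By (17), $L^*\ge s^{-5}v\Lambda(1)\ge s^{-9}v\Lambda(\varepsilon)$ for large $M$.

*The case $\varepsilon\le K^{-\delta^2}$.* Use the reduction with this $\varepsilon$. Now
$$\ell_1\ge\log(1/\varepsilon)\ge\delta^2\ell_0/2.$$
By (7) and (16), for each $\mathbf V\in\mathcal G$ the conditional values of $\bar P_M$ and $\bar P_{M-1}$ sum to at least $(\delta\varepsilon/8)\exp(\delta^3\ell_0/4)$.

We integrate this bound against the common part of the two laws of $\mathbf V$. Since $V_l$ is the same affine function of $\sum_k\xi_{l,k}$ under both laws, the Cauchy–Schwarz inequality and Lemma 7 give
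$$\begin{aligned}\int\min(\mathrm d\mathbb P_M,\mathrm d\mathbb P_{M-1})&\ge\frac12\left(\int\sqrt{\mathrm d\mathbb P_M\,\mathrm d\mathbb P_{M-1}}\right)^2\\&=\frac12\left(1-\frac{d_H^2(\mu_M,\mu_{M-1})}2\right)^{2L}\\&\ge\frac12\exp\big(-O(LM^{-7/6})\big).\end{aligned}$$
Restricting to $\mathcal G$ removes mass at most $\mathrm e^{-\delta L/2}$, which is negligible in comparison. Also $LM^{-7/6}\le4v\ell_0M^{-7/6}=o(\ell_0)$. Consequently,
$$2P_e\ge\bar P_M+\bar P_{M-1}\ge\frac{\delta\varepsilon}{32}\exp\left(\frac{\delta^3\ell_0}4-o(\ell_0)\right)>2\varepsilon$$
for large $M$. Hence $L^*\ge s^{-5}v\Lambda(\varepsilon)$ in this case.

In both cases, $L^*\ge(1+\delta)^{-9}v\Lambda(\varepsilon)$ for large $M$. Letting $\delta\downarrow0$ proves (10). ∎
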